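\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\title{The Price of Monotone Hyperparameters in Adam:\\ A Sharp Trade-off for Non-convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
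\maketitle

\begin{abstract}
He, Liang, Liu and Xu showed that the second-order momentum parameter $\theta_k$ of Adam need not be monotone for convergence. We ask what this freedom is worth, and how much of it is needed. For smooth non-convex objectives, a fixed stabilizer $\epsilon>0$ and noise with a finite $p$-th moment, $1<p<2$, we answer both questions up to logarithmic factors. If $\theta_k$ has at most $R$ monotone pieces, the best dimension-free rate for the gradient norm after $K$ iterations is
\[
K^{-\frac{p-1}{2p}}R^{-\frac{2-p}{4p}}+K^{-\frac{p-1}{3p-2}}.
\]
Thus no monotone schedule improves the exponent of SGD, and about $K^{(2p-2)/(3p-2)}$ changes of direction are necessary and sufficient for the minimax rate. The lower bound holds for the best iterate, and a single problem defeats all schedules with $R$ pieces. We also give a horizon-free schedule whose almost sure rate is arbitrarily close to the minimax rate and whose last-iterate gradient tends to zero.
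\end{abstract}

\noindent\textbf{Keywords:} Adam, non-monotone hyperparameters, lower bounds, heavy-tailed noise, non-convex optimization

\section{Introduction}
We consider the problem
\begin{equation}\label{problem}
\min_{\bx\in\mathbb{R}^d} f(\bx),
\end{equation}
where $f$ is smooth, possibly non-convex, and accessible through unbiased stochastic gradients $\bg^k$. The main example is $f(\bx)=\E[\ell(\bx;\xi)]$ with $\bg^k=\nabla\ell(\bx^k;\xi^k)$ for independent samples $\xi^k$.

Stochastic gradient descent (SGD) moves along $-\bg^k$. Adam \citep{kingma} divides a moving average of the gradients by the square root of a moving average of their squares. The weight $\theta_k$ of the second average is delicate, since a constant value can cause divergence \citep{reddi}. \citet{zou} gave a sufficient condition for convergence, \textbf{SC-Zou}, in which $\theta_k$ is non-decreasing. \citet{he} replaced it by a weaker condition, \textbf{SC-Adam}, which asks for no monotonicity of $\theta_k$. They also proved almost sure and last-iterate convergence for bounded stochastic gradients, an assumption later relaxed by \citet{jin24}. However, all the concrete rates of \citet{he} are attained by monotone schedules. This leads to our question:
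\begin{center}
\emph{How does the best rate of Adam depend on how often $\theta_k$ may change direction?}
\end{center}

The question matters when the noise has only a finite $p$-th moment with $p<2$. The minimax rate for the gradient norm is then $K^{-(p-1)/(3p-2)}$, attained by clipping or normalization \citep{zhang,liuzhou}, while the rate of SGD is $K^{-(p-1)/(2p)}$ \citep{fhl}. Adaptive methods have been studied in this setting by \citet{liu}, \citet{pang} and \citet{oowada}. \citet{kimfan} obtained a sharp rate for Adam by choosing $\epsilon$ separately for each coordinate. Their lower bound for a shared $\epsilon$ covers all predictable schedules at once, so it does not separate monotone schedules from the others. The work closest to ours is that of \citet{jin26}. For $\theta_k\equiv1-1/K$ and a constant step size, they found the exact order of the average squared gradient norm. It does not vanish for $p\le6/5$, and it is $K^{-(p-1)/p}\sqrt{\ln K}$ for $4/3\le p<2$. That result leaves open whether another constant $\theta$, a growing $\theta_k$, or varying step sizes would repair Adam. Table \ref{tab} compares the lower bounds.

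\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Optimizer} & $\theta_k$ & \textbf{Step sizes} & \textbf{Dependence on $R$}\\
\midrule
SGD \citep{fhl} & none & non-increasing & no\\
Adam \citep{kim} & constant & $O(1/((1-\theta)K))$ & no\\
Adam \citep{jin26} & $1-1/K$ & constant & no\\
\textbf{Adam (this paper)} & any $R$ monotone pieces & any in $(0,K]$ & sharp\\
\bottomrule
\end{tabular}
\caption{Schedules covered by algorithm-specific lower bounds.}\label{tab}
\end{table}

Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:lower}, the main result, bounds the minimum output from below for every schedule with $R$ monotone pieces. For $R=1$ it shows that monotone Adam cannot improve the dimension-free exponent of SGD.
\item Theorem \ref{thm:upper} and Corollary \ref{cor:trade} match this bound for every $R$, up to logarithmic factors. Adam is not modified, and the gradients need not be bounded.
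\item Theorems \ref{thm:as} and \ref{thm:last} give a schedule satisfying \textbf{SC-Adam} with an almost sure exponent arbitrarily close to $(p-1)/(3p-2)$ and with non-ergodic convergence.
\end{itemize}

Section \ref{sec:pre} fixes the setting. Sections \ref{sec:erg} and \ref{sec:non} treat ergodic and non-ergodic convergence, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Products, powers, absolute values, minima and inequalities of vectors are element-wise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $l_p$-norm. Let $\F^k=\sigma(\bg^1,\dots,\bg^{k-1})$, $\E_k=\E[\,\cdot\,|\F^k]$, $\bmu^k=\nabla f(\bx^k)$ and $\bze^k=\bg^k-\bmu^k$. The parameters
\[
1<p<2,\qquad L,\Delta,\sigma,\epsilon>0,\qquad 0<\beta<1,\qquad \beta^2<\vartheta<1
\]
are fixed throughout. The positive constants $c,C$ depend only on them and may change from line to line. In particular, they do not depend on $d$, $K$ or $R$.

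\subsection{Definitions}
\begin{definition}[Schedules with $R$ pieces]
The class $\mathcal S(K,R)$ consists of the deterministic sequences $(\eta_k,\beta_k,\theta_k)_{k\le K}$ with
\[
0<\eta_k\le K,\qquad 0\le\beta_k\le\beta,\qquad \vartheta\le\theta_k<1,
\]
for which $\{1,\dots,K\}$ splits into at most $R$ intervals on each of which $\theta_k$ is monotone.
\end{definition}
No regularity is required of $\eta_k$ or $\beta_k$. The bound $\theta_k\ge\vartheta>\beta^2$ is the customary relation between the two momentum parameters \citep{reddi}. Put
\[
r(K,R)=K^{-\frac{p-1}{2p}}R^{-\frac{2-p}{4p}}+K^{-\frac{p-1}{3p-2}},\qquad q_*=\frac{p}{3p-2},\qquad R_*=K^{1-q_*}.
\]
The first term of $r(K,R)$ is at least the second exactly when $R\le R_*$.

\begin{definition}[Block schedule]
Partition $\mathbb N_+$ into consecutive finite intervals, called blocks, and let $B_k$ be the length of the block containing $k$. A block schedule is a deterministic schedule with non-increasing $\eta_k>0$, arbitrary $\beta_k\in[0,\beta]$, and
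\[
\theta_k=\begin{cases}\vartheta,&k\text{ is the last index of its block},\\ 1-(1-\vartheta)B_k^{-2/p},&\text{otherwise}.\end{cases}
\]
\end{definition}
This is a mild form of the periodic moment resets used in practice \citep{asadi,huang}. Nothing is erased, and $\vartheta$ may be a conventional value such as $0.999$.

\subsection{Assumptions}
\begin{assumption}\label{a1}
The gradient of $f$ is $L$-Lipschitz, and $f(\bx^1)-f^*\le\Delta$, where $f^*=\inf f$.
\end{assumption}
\begin{assumption}\label{a2}
For every $k$, $\E_k[\bze^k]=\mathbf 0$ and $\E_k\|\bze^k\|_p^p\le\sigma^p$ almost surely.
\end{assumption}
A \emph{problem} is a dimension, a function, a starting point and a gradient oracle satisfying both assumptions. Assumption \ref{a2} sums the moments of the coordinates, as suits an element-wise method. Since $\|\cdot\|\le\|\cdot\|_p\le d^{1/p-1/2}\|\cdot\|$, our lower bound also holds under the usual Euclidean moment condition. Our upper bounds hold under that condition with $\sigma$ replaced by $d^{1/p-1/2}\sigma$.

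\subsection{Adam Algorithm}
We use Adam in the form analyzed by \citet{he}.
\begin{algorithm}[H]
\caption{Adam}\label{alg}
\begin{algorithmic}[1]
\State Choose $\bx^1$ and set $\bmo^0=\bv^0=\mathbf 0$
\For{$k=1,2,\dots$}
\State $\bmo^k=\beta_k\bmo^{k-1}+(1-\beta_k)\bg^k$
\State $\bv^k=\theta_k\bv^{k-1}+(1-\theta_k)(\bg^k)^2$
\State $\bx^{k+1}=\bx^k-\eta_k\bmo^k/\sqrt{\bv^k+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Ergodic Convergence of Adam}\label{sec:erg}
Following \citet{he}, convergence is called ergodic when it concerns convex combinations of the gradient norms along the run. The minimum is the smallest such combination, so a lower bound for it applies to all of them, and to the last iterate.

\subsection{Minimum Convergence and the Lower Bound}
\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $C$ and $K_0$ with the following property. For all $K\ge K_0$ and $R\ge1$ there is a problem on which Algorithm \ref{alg}, with any schedule in $\mathcal S(K,R)$, satisfies
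\[
\mathbb P\left(\min_{1\le k\le K}\|\nabla f(\bx^k)\|\ge\frac{r(K,R)}{(\ln K)^C}\right)\ge\frac12 .
\]
For $R\le R_*$ the noise is additive and i.i.d., that is, $\ell(\bx;\xi)=f(\bx)+\langle\xi,\bx\rangle$, and $d=O(K^3\ln K)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

The problem is chosen before the schedule. Hence it does not help to tune the schedule with full knowledge of the problem, or to randomize it independently of the samples.

The proof keeps the gradient large in some coordinates, where rare samples inflate $\bv^k$ and slow the descent. Other coordinates gain enough height to pay for that descent. Slowing by second-moment memory appears in \citet{kim}, and \citet{jin26} combine it with uphill motion in one dimension. Gaining height from noise in fresh directions goes back to \citet{drori}. The new step is a balance between gain and loss that holds at each iteration, for every step size and every memory length, with one fixed noise distribution. Unlike \citet{jin26}, we use a growing dimension and do not identify the logarithmic factor.

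\subsection{Uniform Convergence and the Trade-off}
\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and run Algorithm \ref{alg} with a block schedule. Then for every $K\ge1$,
\[
\sum_{k=1}^K\eta_k\E\|\nabla f(\bx^k)\|\le Ce^{CU_K}\Big(\sum_{k=1}^K\eta_k\Big)^{1/2},\qquad
U_K:=\sum_{k=1}^K\big(\eta_k^2B_k^{2/p-1}+\eta_kB_k^{2/p-2}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\begin{corollary}[Sharp trade-off]\label{cor:trade}
For $K\ge K_0$ and every integer $R\ge1$,
\[
\frac{r(K,R)}{(\ln K)^C}\le\inf_{\mathcal S(K,R)}\ \sup_{\text{problems}}\ \frac1K\sum_{k=1}^K\E\|\nabla f(\bx^k)\|\le C\,r(K,R).
\]
The same bounds hold for $\E\min_{k\le K}\|\nabla f(\bx^k)\|$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} gives the lower bound. For the upper bound, take blocks of length $B=\lceil\max\{K/R,K^{q_*}\}\rceil$ and $\eta_k\equiv\eta=K^{-1/2}B^{1/2-1/p}$. At most $R$ blocks meet $\{1,\dots,K\}$, and $\theta_k$ is monotone on each. Also $U_K=1+K^{1/2}B^{1/p-3/2}\le2$. Theorem \ref{thm:upper} bounds the average by $C(\eta K)^{-1/2}=CK^{-1/4}B^{(2-p)/(4p)}\le Cr(K,R)$.
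\end{proof}

For example, at $p=4/3$ the rate is $(KR)^{-1/8}$ until it reaches $K^{-1/6}$ at $R=K^{1/3}$.

Informally, $\theta_k$ has two roles. Setting $1-\theta_k=\tau^{-2}$ clips gradients softly at level $\tau$, a view of Adam suggested by \citet{zhang}. It also makes $\bv^k$ remember each gradient for $\tau^2$ steps. Samples of size $\tau$ can arrive every $\tau^p$ steps, so for $p<2$ they accumulate. Lowering $\theta_k$ once every $\tau^p$ steps shortens the memory and keeps the clipping level. Theorem \ref{thm:lower} shows that no choice of $\eta_k$ and $\beta_k$ in our class replaces these drops.

\subsection{Almost Sure Convergence}
\begin{theorem}\label{thm:as}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix $q\in(q_*,1)$. Use a block schedule in which $\eta_k=k^{-q}$ and the block starting at $k$ has length $\lceil k^{q_*}\rceil$. Then
\[
\min_{1\le k\le K}\|\nabla f(\bx^k)\|\le\frac1K\sum_{k=1}^K\|\nabla f(\bx^k)\|=o\big(K^{-(1-q)/2}\ln K\big)\quad a.s.
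\]
\end{theorem}
\begin{proof}See Appendix \ref{app:as}.\end{proof}
As $q\downarrow q_*$, the exponent tends to $(p-1)/(3p-2)$. This schedule has $\sum_k\eta_k^2<\infty$, $\sum_k\eta_k(1-\theta_k)<\infty$ and $K\eta_K\to\infty$. It therefore satisfies \textbf{SC-Adam}, while it violates \textbf{SC-Zou}.

\section{Non-ergodic Convergence of Adam}\label{sec:non}
In the schedule above, $\theta_k$ returns to $\vartheta$ infinitely often and the noise may have infinite variance. The gradient at the last iterate still vanishes.
\begin{theorem}\label{thm:last}
Under the conditions of Theorem \ref{thm:as},
\[
\lim_{k\to\infty}\|\nabla f(\bx^k)\|=0\quad a.s.\qquad\text{and}\qquad\lim_{k\to\infty}\E\|\nabla f(\bx^k)\|=0 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:last}.\end{proof}
The corresponding proof of \citet{he} uses uniform bounds on $\bg^k$ and $\bv^k$. We replace them by conditional estimates on short windows.

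\section{Conclusion}\label{sec:con}
Monotonicity of $\theta_k$ costs a polynomial factor under heavy-tailed noise, and we have determined how this cost falls with the number of monotone pieces. The result concerns dimension-free rates with fixed $\epsilon$ and with $\beta_k$ bounded away from $1$. It does not determine the trade-off in a fixed dimension, or when the hyperparameters depend on the observed gradients.

\appendix
\section{Technical Lemma}
Put $\gamma=\beta/\sqrt\vartheta<1$, $\bP^k=(\bv^k+\epsilon)^{-1/2}$ and $c_{k,j}=(1-\beta_j)\prod_{t=j+1}^k\beta_t$. Then
\[
\bmo^k=\sum_{j=1}^kc_{k,j}\bg^j,\qquad c_{k,j}\le\beta^{k-j},\qquad c_{k,k}\ge1-\beta,\qquad\sum_{j=1}^kc_{k,j}\le1 .
\]
\begin{lemma}\label{lem:basic}
If $\beta_t\le\beta$ and $\theta_t\ge\vartheta$ for all $t$, then for $1\le j\le k$,
\[
|\bP^k\bg^j|\le C\vartheta^{-(k-j)/2}\min\{|\bg^j|,(1-\theta_j)^{-1/2}\}.
\]
The same bound holds for $c_{k,j}|\bP^k\bg^j|$ with $\gamma^{k-j}$ in place of $\vartheta^{-(k-j)/2}$.
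\end{lemma}
\begin{proof}
We have $\bv^k+\epsilon\ge\vartheta^{k-j}\big((1-\theta_j)(\bg^j)^2+\epsilon\big)$.
\end{proof}

\section{Proofs for Section \ref{sec:erg}}
\subsection{Lemmas for Theorem \ref{thm:lower}}
In this subsection $R\le R_*$ and $K$ is large. Set
\[
\Lambda=\ln K,\quad \nu=\Lambda^{-3},\quad \Gamma=K^{1/p-1}R^{1/2-1/p},\quad G^2=\Lambda^{-C_*}\Gamma,\quad t_0=G^{-1/(p-1)},
\]
where the constant $C_*>0$ is chosen at the end. We write $X\lesssim X'$ if $X\le\Lambda^CX'$ for all large $K$, with $C$ \emph{independent of $C_*$}. The threshold for $K$ may depend on $C_*$, but not on $R$, the schedule or any index. Since $K^{-(2p-2)/(3p-2)}\le\Gamma\le K^{1/p-1}$ and $3p-2>p$,
\begin{equation}\label{t0}
K^{1/2}\le t_0^p\le K .
\end{equation}

\paragraph{The noise.} Let $\mathcal T=\{2^it_0:i=0,1,\dots\}\cap[1,K]$ and $\mathcal J=\{2^i:i\in\mathbb Z\}\cap[K^{-1},K^2]$. The variable $\bx=(\by,\bz)$ has coordinates $y_t$ for $t\in\mathcal T$, and $z_{i,J}$ for $1\le i\le K^3$ and $J\in\mathcal J$. We start at $\bx^1=\mathbf 0$.

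Let $Y\in[1,K]$ satisfy $\mathbb P(Y\ge t)=t^{-p}$ for $1\le t\le K$. Then $\E Y^p=1+p\Lambda$. Define
\[
b_t=\frac\nu2\,\E[Y\one_{\{Y\ge t\}}],\qquad\text{so that}\qquad\frac\nu2t^{1-p}\le b_t\le C\nu t^{1-p},\qquad\|\bb\|^2\le CG^2 .
\]
At step $k$, draw independently a copy $Y_k$ of $Y$, a uniform index $I_k\in\{1,\dots,K^3\}$ and a uniform sign $\varsigma_k$. With $Z_t^k=\nu Y_k\one_{\{Y_k\ge t\}}$, the noise is
\[
Z^k_t-2b_t\ \text{ in coordinate }y_t,\qquad \varsigma_k\nu Y_k\one_{\{I_k=i\}}\ \text{ in coordinate }z_{i,J}.
\]
It is centered, and $\E\|\bze^k\|_p^p\le C\Lambda^2\nu^p\le\sigma^p$. So Assumption \ref{a2} holds.

\paragraph{The objective.} Fix non-negative $C^2$ functions $\psi,\chi$ on $\mathbb R$ as follows. The function $\psi$ is even, $\psi(0)=0$, and $\psi(s)=1$ for $|s|\ge1$. The function $\chi$ vanishes for $s\le-1$ and equals $1+s$ for $s\ge-1/2$. For a small constant $a>0$, let
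\[
A(\bz)=\Delta+a\sum_{i,J}J^2\psi(z_{i,J}/J),\qquad f(\by,\bz)=A(\bz)\,\chi\big(\langle\bb,\by\rangle/A(\bz)\big).
\]
Then $f\ge0$ and $f(\mathbf 0)=\Delta$. With $s=\langle\bb,\by\rangle/A$ and $\mathbf w=(\bb,-s\nabla_{\bz}A)$,
\[
\nabla^2f=(\chi(s)-s\chi'(s))\nabla^2A+\chi''(s)\,\mathbf w\mathbf w^\top/A .
\]
The function $\chi-s\chi'$ is bounded, and $\chi''$ is supported in $[-1,0]$. Also $\|\nabla^2A\|\le Ca$, which gives $\|\nabla A\|^2\le CaA$ because $A\ge0$. Hence $\|\nabla^2f\|\le C(a+G^2)\le L$ for small $a$ and large $K$, and Assumption \ref{a1} holds.

On the region
\begin{equation}\label{region}
\langle\bb,\by\rangle\ge-A(\bz)/2,
\end{equation}
the gradient of $f$ equals that of the separable function $F=A(\bz)+\langle\bb,\by\rangle$. The next three lemmas concern Adam run on $F$ with the noise above.

\paragraph{Phases.} Fix a schedule in $\mathcal S(K,R)$. Let $N_k=\min\{(1-\theta_k)^{-1},K^2\}$ and $\tau_k=\sqrt{N_k}\in[1,K]$. A \emph{phase} is a maximal interval on which $\lfloor\log_2N_k\rfloor$ is constant. There are at most $CR\Lambda$ phases, and this is our only use of monotonicity. Note that
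\begin{equation}\label{phase}
\frac1{2N_k}\le1-\theta_j\le\frac2{N_k}\qquad\text{if $j$ is in the phase of $k$ and }N_k\le K^{2/p}.
\end{equation}
Let $k$ be the $n_k$-th index of its phase, and set
\[
W_k=\min\{n_k,N_k\},\qquad\varrho_k=\frac1K+\frac1{Rn_k},\qquad\kappa_k=\min\big\{\tau_k^{1-p/2}\sqrt{\varrho_k},\,K^{1/p-1}\big\}.
\]
Summing over the phases gives $\sum_{k\le K}\varrho_k\lesssim1$.

\begin{lemma}[Height gained in $\bz$]\label{lem:z}
There is $\lambda=\Lambda^{-C}$, with $C$ independent of $C_*$, such that with probability at least $4/5$,
\[
\lambda\Big(1+\sum_{k=1}^n\eta_k\kappa_k\Big)\le\frac12A(\bz^{n+1})\qquad\text{for all }n\le K .
\]
\end{lemma}
\begin{proof}
With probability at least $1-1/K$, the indices $I_1,\dots,I_K$ are distinct. On this event the coordinates $z_{I_k,J}$ and their two moments are zero before step $k$. At step $k$ each of them moves by
\[
\frac{\eta_k(1-\beta_k)\nu Y_k}{\sqrt{(1-\theta_k)\nu^2Y_k^2+\epsilon}}\ge H_k:=c\nu\eta_k\min\{Y_k,\tau_k\},
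\]
where we take $c\le1$, so that $H_k\le K^2$. If $H_k\ge2/K$, some $J\in\mathcal J$ lies in $(H_k/2,H_k]$. That coordinate lands where $\psi=1$. It stays there, since its later gradients vanish and its momentum moves it outward. The steps with $H_k<2/K$ contribute at most $4/K$ to $\sum H_k^2$. Therefore
\begin{equation}\label{height}
1+\sum_{k=1}^nX_k\lesssim A(\bz^{n+1}),\qquad X_k:=\eta_k^2\min\{Y_k,\tau_k\}^2 .
\end{equation}

If $\eta_k>1$, then $X_k\ge\eta_k\kappa_k$. If $\eta_k\le1$, let $X_k'=\min\{1,X_k\}$. The event $Y_k\ge\min\{\tau_k,1/\eta_k\}$ shows that
\[
\E X_k'\ge\min\{\eta_k^2\tau_k^{2-p},\eta_k^p\}\ge\eta_k\kappa_k-\varrho_k .
\]
The last step uses Young's inequality in the forms $\eta\tau^{1-p/2}\sqrt\varrho\le\eta^2\tau^{2-p}+\varrho$ and $\eta K^{1/p-1}\le\eta^p+1/K$.

The $X_k'$ are independent and lie in $[0,1]$, so $\E e^{-X_k'}\le e^{-\E X_k'/2}$. Thus $\exp\sum(\E X_k'/2-X_k')$, summed over $k\le n$ with $\eta_k\le1$, is a non-negative supermartingale in $n$. With probability at least $9/10$ it never exceeds $10$. In that case
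\[
\sum_{k\le n}\eta_k\kappa_k\le2\sum_{k\le n}X_k+2\ln10+\sum_{k\le K}\varrho_k
\]
for all $n$. Combine this with \eqref{height}.
\end{proof}

The stochastic gradient in coordinate $y_t$ is $g^k_t=Z_t^k-b_t$. Hence
\begin{equation}\label{ystep}
b_t(y_t^{k+1}-y_t^k)\ge\eta_k\big((1-\beta)b_t^2P_t^k-l_t^k\big),\qquad l_t^k:=b_tP_t^k\sum_{j=1}^kc_{k,j}Z_t^j\ge0 .
\end{equation}
By \eqref{t0} we have $b_t\le\nu t/2$, so $g_t^j\ge Z_t^j/2$ whenever $Y_j\ge t$.

\begin{lemma}[Height lost in $\by$]\label{lem:y}
For all $k\le K$ and $t\in\mathcal T$:
\begin{enumerate}
\item[(a)] $\E l_t^k\lesssim b_t^2\tau_k/t$, provided that $n_k\ge\Lambda^2$ and $N_k\le K^{2/p}$;
\item[(b)] $\E l_t^k\lesssim b_t^2\min\{1,\tau_kW_k^{-1/p}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j\le k$ in the phase of $k$, Lemma \ref{lem:basic} and \eqref{phase} give $c_{k,j}P^k_tZ_t^j\le C\gamma^{k-j}\tau_k\one_{\{Y_j\ge t\}}$. The expectations of these terms sum to at most $C\tau_kt^{-p}\lesssim b_t\tau_k/t$. The earlier indices contribute at most $C\beta^{\Lambda^2}b_t\le b_t/K\le b_t\tau_k/t$.

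(b) Since $P_t^k\le\epsilon^{-1/2}$ and $\E Z^j_t=2b_t$, we always have $\E l_t^k\le Cb_t^2$. This settles the case $W_k\le\Lambda^2\tau_k^p$. Otherwise the hypotheses of (a) hold. Put $s=(W_k/\Lambda^2)^{1/p}$. If $s\le t$, then (a) gives the claim.

Suppose that $s>t$. With probability at least $1-e^{-\Lambda^2/2}$, one of the last $\lfloor W_k\rfloor$ indices $j\le k$ has $Y_j\ge s$. For that index, \eqref{phase} and $\ln\theta_i\ge-(1-\theta_i)/\vartheta$ give $\prod_{i=j+1}^k\theta_i\ge e^{-2/\vartheta}$. Hence $v_t^k\ge c\nu^2s^2/N_k$, and $P_t^k\lesssim\tau_kW_k^{-1/p}$. So this event contributes $\lesssim b_t^2\tau_kW_k^{-1/p}$ to $\E l^k_t$. Its complement contributes at most
\[
Cb_tKe^{-\Lambda^2/2}\le b_t^2/K\le b_t^2\tau_kW_k^{-1/p},
\]
where we used $b_t\ge\nu K^{1-p}/2$.
\end{proof}

When the memory is short, the gain in $\bz$ may not cover this loss. We then use a coordinate $y_t$ that moves uphill. Call $k$ a \emph{climbing step} if
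\[
n_k\ge\Lambda^2N_k\qquad\text{and}\qquad N_k\le K^{2/(2+p)} .
\]
For such $k$, put $T_k=\max\{t_0^p,N_k\}\le K$. Let $t(k)$ be the smallest $t\in\mathcal T$ with $t^p\ge\Lambda^4T_k$. It exists and is at most $2(\Lambda^4T_k)^{1/p}$, because the latter number is below $K$. Set
\[
\pi_k=\frac{(1-\beta)\,b_{t(k)}^2}{\sqrt{1+\epsilon}},\qquad\text{so that}\qquad T_k^{2/p-2}\lesssim\pi_k\le1 .
\]
Let $\Omega_k$ be the event that $Y_j\ge t(k)$ for one of the last $\lfloor\Lambda^2N_k\rfloor$ indices $j\le k$. Then $\mathbb P(\Omega_k)\le\Lambda^{-2}$. Outside $\Omega_k$, \eqref{phase} gives $v^k_{t(k)}\le b_{t(k)}^2+K^2e^{-\Lambda^2/4}\le1$. At all other steps set $\pi_k=0$ and $\Omega_k=\emptyset$. Summing \eqref{ystep} over $t$ now gives
\begin{equation}\label{net}
\langle\bb,\by^{k+1}-\by^k\rangle\ge\eta_k(\pi_k-Q_k),\qquad Q_k:=\sum_{t\in\mathcal T}l_t^k+\pi_k\one_{\Omega_k}\ge0 .
\end{equation}

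\begin{lemma}[Balance]\label{lem:bal}
For every $k\le K$, $\sum_t\E l_t^k\lesssim\Lambda^{-C_*}(\pi_k+\kappa_k)$.
\end{lemma}
\begin{proof}
Write $l=\sum_t\E l_t^k$ and $N=N_k$.

\emph{Case 1: $k$ is a climbing step and $N\le t_0^p$.} Lemma \ref{lem:y}(a) and \eqref{t0} give $l\lesssim G^2t_0^{p/2-1}\le\Lambda^{-C_*}G^2$. Moreover $G^2=T_k^{2/p-2}\lesssim\pi_k$.

\emph{Case 2: $k$ is a climbing step and $N>t_0^p$.} Here $W_k=T_k=N$, and Lemma \ref{lem:y}(b) gives $l\lesssim\Lambda^{-C_*}\Gamma N^{1/2-1/p}$. Since $N^{2/p-2}\lesssim\pi_k$, it suffices to show that $\Gamma\le N^{3/p-5/2}$. This is clear for $p\le6/5$. For $p>6/5$,
\[
N^{3/p-5/2}\ge K^{-\frac{5p-6}{p(p+2)}}\ge K^{-\frac{p-1}p}\ge\Gamma,
\]
because $(p-1)(p+2)-(5p-6)=(p-2)^2\ge0$.

At the remaining steps we use $l\lesssim\Lambda^{-C_*}\Gamma\min\{1,\tau_kW_k^{-1/p}\}$. As $\Gamma\le K^{1/p-1}$, it suffices to prove
\begin{equation}\label{need}
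\Gamma\min\{1,\tau_kW_k^{-1/p}\}\lesssim\tau_k^{1-p/2}\sqrt{\varrho_k}.
\end{equation}

\emph{Case 3: $n_k\ge\Lambda^2N$ and $N>K^{2/(2+p)}$.} Then $W_k=N$ and $N^{1/p-p/4}\ge K^{1/p-1/2}$. Hence $\Gamma N^{1/2-1/p}\le N^{1/2-p/4}K^{-1/2}$, which gives \eqref{need}.

\emph{Case 4: $n_k<\Lambda^2N$.} Then $n_k\lesssim W_k$. Since $\min\{1,x\}\le x^{1-p/2}$, the left side of \eqref{need} is
\[
\lesssim\tau_k^{1-p/2}\,\Gamma n_k^{1/2-1/p}=\tau_k^{1-p/2}K^{-1/2}\Big(\frac K{Rn_k}\Big)^{1/p-1/2}\le\tau_k^{1-p/2}\sqrt{\varrho_k},
\]
where the last step uses $0<1/p-1/2<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{The case $R\le R_*$.} Take $\lambda\le1$ from Lemma \ref{lem:z}. By Lemma \ref{lem:bal}, we can fix $C_*$ so large that $\sum_t\E l_t^k\le\Lambda^{-2}\lambda(\pi_k+\kappa_k)$ for every schedule and every $k$. Then $\E Q_k\le2\Lambda^{-2}(\pi_k+\lambda\kappa_k)$. Define the deterministic increasing sequence
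\[
S_n=\lambda+\sum_{k=1}^n\eta_k(\pi_k+\lambda\kappa_k)\le3K^2 .
\]
We have
\[
\E\sum_{k=1}^K\frac{\eta_kQ_k}{S_k}\le\frac2{\Lambda^2}\sum_{k=1}^K\frac{S_k-S_{k-1}}{S_k}\le\frac2{\Lambda^2}\ln\frac{S_K}{\lambda}\le\frac C\Lambda .
\]
By Markov's inequality, $\sum_k\eta_kQ_k/S_k\le1$ with probability at least $9/10$. On this event $\sum_{k\le n}\eta_kQ_k\le S_n$ for all $n\le K$. Together with \eqref{net} and Lemma \ref{lem:z}, this shows that with probability at least $1/2$,
\[
\langle\bb,\by^{n+1}\rangle\ge-\lambda\Big(1+\sum_{k=1}^n\eta_k\kappa_k\Big)\ge-\frac12A(\bz^{n+1})\qquad\text{for all }n\le K .
\]
The run on $F$ then stays in the region \eqref{region}, so by induction it coincides with the run on $f$. Along it,
\[
\|\nabla f(\bx^k)\|\ge b_{t_0}\ge\tfrac12\nu G=\tfrac12\Lambda^{-3-C_*/2}\sqrt\Gamma .
\]
Since $r(K,R)\le2\sqrt\Gamma$, the claim follows. Neither $f$ nor the noise depends on the schedule.

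\medskip\noindent
\emph{The case $R>R_*$.} Here $r(K,R)\le2K^{-(p-1)/(3p-2)}$, and the claim is the known minimax bound \citep{zhang,liuzhou}. We recall the argument to confirm that it fits Assumption \ref{a2}. By \citet[Lemma 2]{arjevani}, for each $T$ there is $F_T:\mathbb R^T\to\mathbb R$ with these properties:
\begin{itemize}
\item $F_T(\mathbf 0)-\inf F_T\le12T$, $\nabla F_T$ is $152$-Lipschitz, and $\|\nabla F_T\|_\infty\le23$;
\item if $x_i=0$ for all $i>n$, then $\nabla_iF_T(\bx)=0$ for all $i>n+1$;
\item if $x_T=0$, then $\|\nabla F_T(\bx)\|>1$.
\end{itemize}
Let $G=cK^{-(p-1)/(3p-2)}$, $T=\lfloor L\Delta/(1824G^2)\rfloor$, $\bx^1=\mathbf 0$ and $f(\bx)=\frac{152G^2}LF_T\big(\frac{L\bx}{152G}\big)$. The oracle returns $\nabla f(\bx)$ with one change. The component following the last non-zero coordinate of $\bx$ (the first component if $\bx=\mathbf 0$) is multiplied by $\xi/\pi$, where $\xi$ is Bernoulli with mean $\pi=(46G/\sigma)^{p/(p-1)}$. The $p$-th moment of the noise is at most $2(23G)^p\pi^{1-p}\le\sigma^p$, so both assumptions hold.

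Adam does not move a coordinate before it receives a non-zero gradient. Thus $x_T$ stays zero until $T$ samples have $\xi=1$. For small $c$ we have $K\pi\le T/2$. By Markov's inequality, $\min_{k\le K}\|\nabla f(\bx^k)\|>G$ with probability at least $1/2$. \qed

\subsection{Lemmas for Theorem \ref{thm:upper}}
From now on we use a block schedule. Let $e(k)$ be the last index of the block containing $k$. We redefine $\tau_k=B_k^{1/p}$, and set
\begin{gather*}
\hat\bze^k=\min\{|\bze^k|,\tau_k\},\qquad h_k=\|\bmu^k\|+\|\hat\bze^k\|,\qquad s_k=\|\bx^{k+1}-\bx^k\|,\\
\Phi_k=1+\E f(\bx^k)-f^*,\qquad D_k=\langle\bmu^k,\bP^k\bmu^k\rangle,\qquad V_k=\sqrt{\|\bv^k\|_\infty+\epsilon}.
\end{gather*}
By Lemma \ref{lem:basic}, each $\bx^k$ is a bounded random variable, so $\Phi_k<\infty$. That lemma and the monotonicity of $\eta_k$ also give
\begin{equation}\label{move}
s_k\le C\sum_{j=1}^k\gamma^{k-j}\eta_jh_j,\qquad\text{and hence}\qquad\sum_{k=1}^Ks_k^2\le C\sum_{k=1}^K\eta_k^2h_k^2 .
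\end{equation}
From $\|\bmu^k\|^2\le2L(f(\bx^k)-f^*)$ and $\|\hat\bze^k\|^2\le\tau_k^{2-p}\|\bze^k\|_p^p$ we get
\begin{equation}\label{h}
\E\|\bmu^k\|^2\le C\Phi_k,\qquad\E h_k^2\le C\tau_k^{2-p}\Phi_k .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $j\le k$, $n=k-j+1$ and $0<\rho\le1$. Then
\[
\E\langle\bmu^k,\bP^k\bg^j\rangle\ge\tfrac12\one_{\{j=k\}}\E D_j-Cn\vartheta^{-n/2}\Big(\rho\,\E D_j+\big(\rho^{-1}\tau_j^{2-2p}+\one_{\{k\ge e(j)\}}\big)\Phi_j+\sum_{t=j}^{k-1}\E[h_js_t]\Big).
\]
\end{lemma}
\begin{proof}
By smoothness and Lemma \ref{lem:basic}, replacing $\bmu^k$ by $\bmu^j$ on the left costs at most $C\vartheta^{-n/2}\sum_{t=j}^{k-1}\E[h_js_t]$. If $k\ge e(j)$, the claim then follows from
\[
\langle\bmu^j,\bP^k\bg^j\rangle\ge\langle\bmu^j,\bP^k\bmu^j\rangle-\epsilon^{-1/2}\|\bmu^j\|\|\bze^j\|
\]
and $\E[\|\bmu^j\|\|\bze^j\|]\le C\Phi_j$.

Let $k<e(j)$ and $\tau=\tau_j$, so that $1-\theta_t\le\tau^{-2}$ for $j\le t\le k$. Fix a coordinate, drop its index, and write $\mu=\mu^j$ and $\zeta=\zeta^j$. We have
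\[
P^k\mu g^j=\tfrac12P^k\mu^2+X,\qquad X:=P^k\mu(\mu/2+\zeta).
\]
The first term is non-negative and gives $\frac12D_j$ when $j=k$. It remains to bound $X$ from below.

\emph{On the event $|\mu|>\tau$.} Here $X\ge0$ unless $|\zeta|>|\mu|/2$. Thus $X\ge-C\tau^{-p}\mu^2|\zeta|^p$. Summed over the coordinates, the expected cost is at most $C\tau^{-p}\Phi_j\le C\tau^{2-2p}\Phi_j$.

\emph{On the event $|\mu|\le\tau$.} Let $\bar P=(v^{j-1}\prod_{t=j}^k\theta_t+\epsilon)^{-1/2}$. It is $\F^j$-measurable, as is the event, so $\bar P\mu\zeta$ has conditional mean zero. Moreover
\[
X\ge\bar P\mu\zeta-|\mu\zeta|(\bar P-P^k),\qquad0\le\bar P-P^k\le C\vartheta^{-n/2}P^{j-1}\sum_{t=j}^k\min\{1,|g^t|/\tau\}.
\]
Use $|g^t|\le|\mu|+|\zeta^t|+|\mu^t-\mu|$ together with
\[
|\zeta|\min\{1,|\zeta^t|/\tau\}\le\tau^{1-p}(|\zeta|^p+|\zeta^t|^p),\qquad|\zeta|\le\hat\zeta^j+\tau^{1-p}|\zeta|^p .
\]
Since $|\mu|\le\tau$, these give
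\[
|\mu\zeta|\min\{1,|g^t|/\tau\}\le\hat\zeta^j|\mu^t-\mu|+|\mu|w^t,\qquad w^t:=|\mu\zeta|/\tau+\tau^{1-p}\big(2|\zeta|^p+|\zeta^t|^p\big).
\]
The sum of $P^{j-1}\hat\zeta^j|\mu^t-\mu|$ over the coordinates is at most $Ch_j\sum_{i=j}^{k-1}s_i$. For the other term,
\[
P^{j-1}|\mu|\,\E_jw^t\le\rho P^{j-1}\mu^2+C\rho^{-1}(\E_jw^t)^2 .
\]
The vector with components $\E_jw^t$ has norm at most $\sigma\|\bmu^j\|/\tau+3\sigma^p\tau^{1-p}$. Its expected squared norm is therefore at most $C\tau^{2-2p}\Phi_j$. Finally, on $|\mu|\le\tau$,
\[
\E_j[1/P^j]\le1/P^{j-1}+\E_j|g^j|/\tau\le1/P^{j-1}+1+\sigma\le C/P^{j-1}.
\]
Jensen's inequality gives $P^{j-1}\le C\,\E_jP^j$. So the terms $\rho P^{j-1}\mu^2$ contribute at most $C\rho\,\E D_j$. Summing over the $n$ values of $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:energy}
For every $K$, $\ \max_{k\le K+1}\Phi_k+\sum_{k=1}^K\eta_k\E D_k\le Ce^{CU_K}$.
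\end{lemma}
\begin{proof}
Smoothness gives
\[
\Phi_{k+1}\le\Phi_k-\eta_k\sum_{j=1}^kc_{k,j}\E\langle\bmu^k,\bP^k\bg^j\rangle+\frac L2\E s_k^2 .
\]
Insert Lemma \ref{lem:pair}, use $\eta_kc_{k,j}\vartheta^{-n/2}\le C\eta_j\gamma^n$, and sum over $k\le K$. As $\sum_nn\gamma^n<\infty$, a small constant $\rho$ makes the terms $\rho\,\E D_j$ absorb at most half of the descent $\frac{1-\beta}2\sum\eta_k\E D_k$.

For the cross terms use $\eta_jh_js_t\le\eta_j^2h_j^2+s_t^2$. For given $t$ and $n$, at most $n$ pairs $(j,k)$ have $j\le t<k$. By \eqref{move}, the cross terms and the terms $\E s_k^2$ therefore total at most $C\sum_{k\le K}\eta_k^2\E h_k^2$. For the indicator terms use $\sum_{k\ge e(j)}n\gamma^n\le C\gamma^{(e(j)-j)/2}$. With \eqref{h} we obtain, for every $K$,
\begin{equation}\label{gron}
\Phi_{K+1}+\frac{1-\beta}4\sum_{k=1}^K\eta_k\E D_k\le\Phi_1+C\sum_{k=1}^Ka_k\Phi_k,
\end{equation}
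where $a_k=\eta_k^2\tau_k^{2-p}+\eta_k\tau_k^{2-2p}+\eta_k\gamma^{(e(k)-k)/2}$.

On any initial segment of a block, $\eta_k$ is non-increasing, while $\gamma^{(e(k)-k)/2}$ is increasing and has mean at most $C/B_k$. By Chebyshev's sum inequality,
\[
\sum_{k\le K}\eta_k\gamma^{(e(k)-k)/2}\le C\sum_{k\le K}\eta_k/B_k\le CU_K .
\]
Hence $\sum_{k\le K}a_k\le CU_K$. By induction, the right side of \eqref{gron} is at most $\Phi_1\prod_{k\le K}(1+Ca_k)\le Ce^{CU_K}$.
\end{proof}

\begin{lemma}\label{lem:V}
Let $\omega_{k,j}=(1-\theta_j)\prod_{t=j+1}^k\theta_t$, so that $\sum_j\omega_{k,j}\le1$. For $1\le n\le k$,
\[
\E_nV_k\le C+V_{n-1}\prod_{t=n}^k\sqrt{\theta_t}+\E_n\Big(\sum_{j=n}^k\omega_{k,j}\|\bmu^j\|^2\Big)^{1/2}.
\]
In particular, $\E V_k\le C\max_{j\le k}\sqrt{\Phi_j}$.
\end{lemma}
\begin{proof}
Write $\bv^k=\bv^{n-1}\prod_{t=n}^k\theta_t+\sum_{j=n}^k\omega_{k,j}(\bmu^j+\bze^j)^2$ and apply Minkowski's inequality. It remains to bound the noise term
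\[
\Big(\sum_{j=n}^k\omega_{k,j}\|\bze^j\|^2\Big)^{1/2}\le\Big(\sum_{j=n}^k\omega_{k,j}^{p/2}\|\bze^j\|^p\Big)^{1/p}.
\]
Over any block, $\sum(1-\theta_j)^{p/2}\le2$. Each complete block between $j$ and $k$ contributes a factor of at most $\vartheta$ to $\omega_{k,j}$. Thus $\sum_j\omega_{k,j}^{p/2}\le C$, and Jensen's inequality bounds the conditional mean of the noise term by $C$. For the last claim, take $n=1$ and use \eqref{h}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Since $\|\bmu^k\|^2\le D_kV_k$, the Cauchy--Schwarz inequality gives, for every finite index set $I$,
\begin{equation}\label{cs}
\sum_{k\in I}\eta_k\|\bmu^k\|\le\Big(\sum_{k\in I}\eta_kD_k\Big)^{1/2}\Big(\sum_{k\in I}\eta_kV_k\Big)^{1/2}.
\end{equation}
Take expectations with $I=\{1,\dots,K\}$, use Cauchy--Schwarz again, and apply Lemmas \ref{lem:energy} and \ref{lem:V}. \qed

\subsection{Proof of Theorem \ref{thm:as}}\label{app:as}
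A block starting at $k$ ends before $2k$, so $B_k=\Theta(k^{q_*})$. Since $q>q_*$ and $q_*(3-2/p)=1$, both series in $U_\infty$ converge. Lemmas \ref{lem:energy} and \ref{lem:V} and \eqref{h} give
\begin{equation}\label{finite}
\sup_k\Phi_k<\infty,\qquad\sup_k\E V_k<\infty,\qquad\sum_k\eta_k\E D_k<\infty,\qquad\sum_k\eta_k^2\E h_k^2<\infty .
\end{equation}
Hence $\sum_k\eta_kD_k$ and $\sum_kV_k/(k\ln^2(k+1))$ are almost surely finite. By Kronecker's lemma, $\sum_{k\le K}\eta_kV_k=o(K^{1-q}\ln^2K)$ almost surely. Now \eqref{cs} yields
\[
\frac1K\sum_{k=1}^K\|\bmu^k\|\le K^{q-1}\sum_{k=1}^K\eta_k\|\bmu^k\|=o\big(K^{-(1-q)/2}\ln K\big)\quad a.s.
\]
This is the claim. \qed

\section{Proof for Section \ref{sec:non}}\label{app:last}
We prove Theorem \ref{thm:last}. Fix a small $\delta>0$. Let $I_n$ consist of the $2\lceil\delta n^q\rceil$ consecutive indices starting at $n$, and let $J_n$ be its second half. Then $\sum_{I_n}\eta_k\to2\delta$ and $\sum_{J_n}\eta_k\to\delta$. The estimates below hold almost surely for all large $n$, with $C$ independent of $\delta$.

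Let $\Sigma_n=\sum_{k\in I_n}s_k$, a bounded random variable. For $j\in I_n$ we have $\|\bmu^j-\bmu^n\|\le L\Sigma_n$, so $h_j\le\|\bmu^n\|+L\Sigma_n+\|\bze^j\|$. By \eqref{move},
\[
\E_n\Sigma_n\le C\delta\big(1+\|\bmu^n\|+\E_n\Sigma_n\big)+C\sum_{j<n}\gamma^{n-j}\eta_jh_j .
\]
The last sum tends to zero, because $\eta_jh_j\to0$ almost surely by \eqref{finite}. For small $\delta$ it follows that
\begin{equation}\label{window}
\E_n\Sigma_n\le C\delta(1+\|\bmu^n\|).
\end{equation}

By \eqref{finite} and the Borel--Cantelli lemma, $V_{n-1}\le n^2$ eventually. The first half of $I_n$ contains at least $c\delta n^{q-q_*}$ block ends, and $\theta_t=\vartheta$ at each of them. Lemma \ref{lem:V} and \eqref{window} therefore give
\[
\E_nV_k\le C(1+\|\bmu^n\|)\qquad\text{for all }k\in J_n .
\]

The process $M_n=\E_n\sum_{k\ge n}\eta_kD_k$ is a non-negative supermartingale with $\E M_n\to0$. Hence $M_n\to0$ almost surely. Take conditional expectations in \eqref{cs} with $I=J_n$, and divide by $\sum_{J_n}\eta_k$. This gives
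\[
\|\bmu^n\|-L\,\E_n\Sigma_n\le C\big(M_n(1+\|\bmu^n\|)/\delta\big)^{1/2}.
\]
With \eqref{window}, we conclude that $\limsup_n\|\bmu^n\|/(1+\|\bmu^n\|)\le C\delta$ almost surely. Letting $\delta\downarrow0$ along a sequence shows that $\|\bmu^n\|\to0$ almost surely. By \eqref{h} and \eqref{finite}, the sequence $\|\bmu^n\|$ is bounded in $L^2$. It is thus uniformly integrable, and $\E\|\bmu^n\|\to0$. \qed

\end{document}
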